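\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\barf}{\bar f}
\newcommand{\hA}{\widehat A}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\T}{\intercal}
\newcommand{\tO}{\widetilde O}

\title{Zap Q-learning with Nonlinear Function Approximation:\\
A Counterexample and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Chen, Devraj, Lu, Bu\v{s}i\'c and Meyn asserts that
Zap Q-learning is consistent for every regularization parameter $\eps>0$,
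given bounded iterates and a non-degeneracy condition. We show that this
statement is false. In a linear example with three parameters, all of the
hypotheses hold and the estimates converge to a point that is not a root.
We then give one short proof of two corrected statements. The conclusions
hold for the original algorithm under a stronger non-degeneracy condition,
which is automatic when $\eps$ exceeds an explicit threshold. They also hold
for every $\eps>0$, under the original hypotheses alone, if one averaging
step is added to the gain. The proof is a Lyapunov computation in discrete
time and uses no ODE approximation.
\end{abstract}

\section{Introduction}

Q-learning with function approximation seeks a root of a function
$\barf\colon\R^d\to\R^d$ that is observed only through samples. Zap
Q-learning does so by imitating the regularized Newton--Raphson flow
\begin{equation}\label{e:flow}
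\tfrac{d}{dt}w_t=-[\eps I+A_t^\T A_t]^{-1}A_t^\T\barf(w_t),
\qquad A_t=\partial_\theta\barf(w_t),
\end{equation}
along which $\|\barf\|$ cannot increase. The algorithm replaces $A_t$ by a
running average $\hA_n$ of sampled Jacobians. This average is updated with
a step-size $\beta_n$ much larger than the step-size $\alpha_n$ of the
parameter.

The Jacobian jumps when the greedy policy changes, and $\hA_n$ needs about
$1/\beta_n$ steps to catch up. Meanwhile the parameter travels a distance
of order $\alpha_n/\beta_n$ with an outdated gain. One such error is small.
But the policy may change again after a comparable distance, and then the
errors are as large as the progress made between them. Both the negative
and the positive results of this paper come from keeping account of these
errors.

\paragraph{Contributions}
Our starting point is the consistency theorem of Chen et
al.~\cite[Theorem~2.1]{chen}, for which we sought a simpler proof.

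\textbf{(i)} That theorem cannot be proved at its stated strength:
Theorem~\ref{t:counter} is a counterexample.

\textbf{(ii)} Theorem~\ref{t:main} recovers both of its conclusions, for
nonlinear architectures and eligibility vectors of either sign. One must
either add an assumption, which holds for all sufficiently large $\eps$, or
change one line of the algorithm.

\textbf{(iii)} The proof of Theorem~\ref{t:main} is elementary. Its only
probabilistic input is a law of large numbers with a rate, and its only
non-smooth object is a maximum of finitely many lines. It does without the
interpolated processes, weak limits and separate treatment of signed
eligibility vectors in~\cite{chen}.

\paragraph{Literature review}
Devraj and Meyn~\cite{devmey} introduced Zap Q-learning and proved
convergence in the tabular case under an assumption on the sequence of
greedy policies. The analysis in~\cite{chen} was designed to remove that
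assumption. We know of no other proposed proof of their theorem, and of no
earlier counterexample. Mehta and Meyn~\cite{mehmey} give Q-learning
examples in which $\barf$ has no root or several roots. In ours the root is
unique.

The form of our Lyapunov function, an objective plus a kinetic energy, is
borrowed from the analysis of momentum methods. The closest argument is
that of Ruszczy\'nski~\cite{rus}, in which the subgradient appearing in the
chain rule cancels against the subgradient driving the running average.
Barakat and Bianchi~\cite{barbia} use such a function with a varying metric
to study Adam~\cite{adam}, and Xiao et al.~\cite{xiao} treat non-smooth
objectives. Our extra averaging step is modeled on Adam. The chain rule in
Proposition~\ref{t:block} is a discrete counterpart, with Markovian
sampling, of the chain rules along paths in~\cite{davis,rus}.

The equation $\barf=0$ in our counterexample is a linear complementarity
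problem with a cyclic P-matrix. Problems of this kind were used by
Morris~\cite{morris} and by Ben Gharbia and Gilbert~\cite{bengil} as bad
instances for pivoting methods and for Newton's method with unit steps.
Here the steps vanish, and the cycle is sustained by the lag in $\hA_n$.

\section{Zap Q-learning with Nonlinear Function Approximation}

\paragraph{Preliminaries}
Consider an MDP with finite state and input spaces $\mathsf X$ and
$\mathsf U$, reward $r$, and discount factor $\gamma\in(0,1)$. Let
$\{Q^\theta:\theta\in\R^d\}$ be a family of functions on
$\mathsf X\times\mathsf U$.

Let $\Phi_{n+1}$ record the state-input pairs at times $n-1,n,n+1$. Under
(A1) below this is an irreducible chain on the finite set of possible
triples. We denote its invariant pmf by $\varpi$, and expectation under
$\varpi$ by $\E$. The eligibility vector is
$\zeta_n=\zeta(\theta_n,\Phi_{n+1})\in\R^d$, which covers the conventions
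used in~\cite{chen}.

For a value $z$ of $\Phi_{n+1}$, write $(x_0,u_0,x_1)$ for the
corresponding value of $(X_n,U_n,X_{n+1})$. For $u\in\mathsf U$ define
\begin{align*}
\cD^u(\theta,z)&=r(x_0,u_0)+\gamma Q^\theta(x_1,u)-Q^\theta(x_0,u_0),
& f^u&=\cD^u\zeta,\\
\cD(\theta,z)&=\max_u\cD^u(\theta,z),
& f&=\cD\zeta .
\end{align*}
We call $u$ \emph{active} at $(\theta,z)$ if it attains the maximum, that
is, if it is greedy for $Q^\theta$ at $x_1$. Put
$\barf(\theta)=\E[f(\theta,\Phi)]$ and
$\Theta^*=\{\theta:\barf(\theta)=0\}$.

\paragraph{Algorithm}
Fix $\eps>0$, $n_0\ge1$ and $\rho\in(\frac12,1)$, and set
\[
\alpha_n=\frac1{n+n_0},\qquad \beta_n=\alpha_n^\rho,\qquad
\tau_n=\frac{\alpha_n}{\beta_n}.
\]
Let $A_{n+1}=\partial_\theta f^u(\theta_n,\Phi_{n+1})$, where $u$ is active
at $(\theta_n,\Phi_{n+1})$. The rule for breaking ties will not matter.
Starting from any $\theta_0$ and $\hA_0$, iterate
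\begin{equation}\label{e:zap}
\begin{aligned}
\hA_{n+1}&=\hA_n+\beta_{n+1}[A_{n+1}-\hA_n],\\
\theta_{n+1}&=\theta_n+\alpha_{n+1}G_{n+1}f(\theta_n,\Phi_{n+1}),
\qquad G_n=-[\eps I+H_n]^{-1}\hA_n^\T .
\end{aligned}
\end{equation}
We consider two choices of the positive semi-definite matrix $H_n$:
\begin{align}
H_n&=\hA_n^\T\hA_n
&&\text{(original gain)},\label{e:orig}\\
H_{n+1}&=H_n+\beta_{n+1}[\hA_{n+1}^\T\hA_{n+1}-H_n],\quad H_0\ge0
&&\text{(averaged gain)}.\label{e:avg}
\end{align}
The algorithm of~\cite{chen} is \eqref{e:zap} with \eqref{e:orig}.

\paragraph{Convergence Analysis}
Write $g'(\theta;v)$ for a one-sided directional derivative, and
$\zeta^\pm$ for the positive and negative parts of $\zeta$.
In~\cite{chen}, $\cA(\theta)$ is the set of matrices
$A^+-A^-+\E[\cD\,\partial_\theta\zeta]$ for which, component-wise,
\[
A^\pm v\le \E[\zeta^\pm(\theta,\Phi)\,\cD'(\theta,\Phi;v)],
\qquad v\in\R^d .
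\]
When $\zeta\ge0$ this is the set
$\{A: Av\le\barf'(\theta;v)\text{ for all }v\}$. The hypotheses
of~\cite{chen} are the following.

\smallskip
\noindent\textbf{Assumptions:}
\begin{itemize}
\item[\textbf{(A1)}] $\{(X_n,U_n)\}$ is an irreducible Markov chain.
\item[\textbf{(A2)}] As functions of $\theta$, both $Q$ and $\zeta$ are
Lipschitz and $C^2$, each $f(\cdot,z)$ is Lipschitz, and $\|\barf\|$ is
coercive. If $\theta\notin\Theta^*$ and $A\in\cA(\theta)$, then
$A^\T\barf(\theta)\ne0$.
\item[\textbf{(A3)}] $\barf$ has exactly one root $\theta^*$.
\end{itemize}
Theorem~2.1 of~\cite{chen} concerns the original gain, with any $\eps>0$
and with $\{\theta_n\}$ bounded. It asserts that $\barf(\theta_n)\to0$
a.s.\ under (A1)--(A2), and that $\theta_n\to\theta^*$ a.s.\ under
(A1)--(A3). Both assertions fail.

\begin{theorem}\label{t:counter}
Fix any $\eps>0$, $\gamma\in(0,1)$ and $\rho\in(\frac12,1)$. There is an
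MDP with six states and two inputs, a linear family $Q^\theta$ with $d=3$,
and an eligibility vector $\zeta\ge0$ independent of $\theta$, such that:
\begin{itemize}
\item[\upshape(i)] {\upshape(A1)--(A3)} hold, and every matrix in every
$\cA(\theta)$ is invertible.
\item[\upshape(ii)] For each sufficiently large $n_0$ there is an initial
condition from which the algorithm \eqref{e:zap}--\eqref{e:orig} gives
$\theta_n\to0$ on every sample path, although $\barf(0)\ne0$.
\end{itemize}
\end{theorem}

For the positive result we need only the matrices in the compact convex set
\begin{equation}\label{e:J}
\cJ(\theta)=\sum_z\varpi(z)\,\operatorname{conv}
\{\partial_\theta f^u(\theta,z): u\text{ active at }(\theta,z)\}.
\end{equation}
The original gain requires a non-degeneracy condition on \emph{pairs} of
them.
\begin{itemize}
\item[\textbf{(A2$^+$)}] If $\theta\notin\Theta^*$, $A,B\in\cJ(\theta)$ and
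$v=-[\eps I+A^\T A]^{-1}A^\T\barf(\theta)$, then
\[
\eps\|v\|^2+(Av)^\T(Bv)>0 .
\]
\end{itemize}
For $B=A$ this says exactly that $A^\T\barf(\theta)\neq0$.

\begin{theorem}\label{t:main}
Assume {\upshape(A1)--(A2)}, and suppose that either
\begin{itemize}
\item[\upshape(a)] the original gain is used and {\upshape(A2$^+$)} holds,
or
\item[\upshape(b)] the averaged gain is used, with any $\eps>0$.
\end{itemize}
Then $\barf(\theta_n)\to0$ almost surely on the event that $\{\theta_n\}$
is bounded. If {\upshape(A3)} also holds, then $\theta_n\to\theta^*$ almost
surely on that event.
\end{theorem}

The next lemma shows that the theorem of~\cite{chen} is true as stated once
$\eps$ is large enough. Norms are Euclidean, with the induced norm on
matrices.

\begin{lemma}\label{t:J}
Assume {\upshape(A1)--(A2)}, and let $L_f$ be a common Lipschitz constant
of the functions $f(\cdot,z)$. Then $\cJ(\theta)\subset\cA(\theta)$.
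Moreover, {\upshape(A2$^+$)} holds if
$\eps>\frac14(\operatorname{diam}\cJ(\theta))^2$ for each
$\theta\notin\Theta^*$, and in particular if $\eps>L_f^2$.
\end{lemma}

\paragraph{Overview of Proof of Theorem~\ref{t:main}}
Divide time into blocks that are long enough to average the Markov chain,
yet so short that $\hA_n$ hardly changes. Over one block the parameter
moves almost along a straight line, with velocity
$v_n=G_n\barf(\theta_n)$. Let $B_n$ be the mean of the Jacobians sampled
during the block. Then $\barf$ changes at rate $B_nv_n$, while $\hA_n$
moves towards the same matrix $B_n$. Consequently the terms
$\barf(\theta_n)^\T B_nv_n$, whose sign is unknown, cancel in the increment
of
\begin{equation}\label{e:V}
V_n=\tfrac12\|\barf(\theta_n)\|^2
+\tfrac12\tau_n\,v_n^\T[\eps I+H_n]v_n .
\end{equation}
What remains is negative away from the roots, under either (a) or (b). The
full proof is in Appendix~\ref{s:main}.

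\section{The Counterexample}\label{s:example}

Coordinates are indexed by $i\in\{1,2,3\}$ modulo $3$, with unit vectors
$e_i$ and $\one=e_1+e_2+e_3$. Take $\mathsf X=\mathbb Z/6\mathbb Z$,
$\mathsf U=\{0,1\}$ and $r\equiv1$. The state is $X_n=n\bmod 6$ whatever
the inputs, and the inputs are i.i.d.\ uniform, so (A1) holds. For a large
constant $K$, let
\[
Q^\theta(2i,u)=-\theta_i,\qquad
Q^\theta(2i+1,u)=\frac{K}{\gamma}\,u\,\theta_{i-1},\qquad
\zeta_n=\begin{cases}6e_i,&X_n=2i,\\ 0,&X_n\text{ odd}.\end{cases}
\]
The recursion \eqref{e:zap} does not involve the inputs $U_n$, so it is
deterministic. We have
\[
\barf_i(\theta)=1+\theta_i+K\max(\theta_{i-1},0).
\]
For $m\in\R_+^3$ define
\[
M(m)=\begin{pmatrix}1&0&Km_3\\ Km_1&1&0\\ 0&Km_2&1\end{pmatrix},
\qquad \det M(m)=1+K^3m_1m_2m_3\ge1 .
\]
Row $i$ of a matrix in $\cA(\theta)$ is a subgradient of the convex
function $\barf_i$. Hence that matrix equals $M(m)$ for some $m\in[0,1]^3$,
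and it is invertible. Also $\barf(\theta)=\one+M(m)\theta$ for some
$m\in\{0,1\}^3$, so $\|\barf\|$ is coercive. The smoothness and Lipschitz
conditions are clear, and (A2) follows. Any root has $\theta_i\le-1$ for
every $i$, so $\theta^*=-\one$ is the only root. This proves
Theorem~\ref{t:counter}(i).

Part (ii) is proved in Appendix~\ref{s:counter}. Informally, the rescaled
parameter $\theta_n/\tau_n$ circles the origin with period about $K^2$ on
the time scale $\sum\beta_n$. In units of $\tau_n$, exact Newton steps
would lower each component of $\barf$ by $K^2$ per period. But coordinate
$i$ changes sign twice per period, and the lag in $\hA_n$ then raises
$\barf_{i+1}$ by $K(K-1)$ and by $K$. The net progress is zero.

\paragraph{The gap in the earlier proof}
Proposition~A.11(i) of~\cite{chen} states that the increments of
$\barf(\theta_n)$ are asymptotically $\hA_{n+1}(\theta_{n+1}-\theta_n)$.
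Its proof replaces a difference quotient of $\barf$ by a directional
derivative, at a base point that moves with time. The remainder is not
uniformly small when the base point approaches a kink. The valid relation
is \eqref{e:chain} below, which has $B_n$ in place of $\hA_n$.

\section{Conclusions}

Stability of the flow \eqref{e:flow} does not ensure consistency of Zap
Q-learning, even with bounded iterates and invertible Jacobians. The lag in
the Jacobian estimate must also be controlled, and the second term of
\eqref{e:V} does this.

The counterexample uses a large $n_0$, a chosen initial condition, and an
eligibility vector other than $\nabla_\theta Q^\theta$. All three are
permitted in~\cite{chen}. We have not determined whether (A2$^+$) can be
dropped in the special case $\zeta=\nabla_\theta Q^\theta$.

\begin{thebibliography}{99}

\bibitem{barbia} A.~Barakat and P.~Bianchi. Convergence and dynamical
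behavior of the ADAM algorithm for nonconvex stochastic optimization.
\emph{SIAM J. Optim.}, 31(1):244--274, 2021.

\bibitem{bengil} I.~Ben Gharbia and J.~C. Gilbert. Nonconvergence of the
plain Newton-min algorithm for linear complementarity problems with a
P-matrix. \emph{Math. Program.}, 134:349--364, 2012.

\bibitem{chen} S.~Chen, A.~M. Devraj, F.~Lu, A.~Bu\v{s}i\'c, and S.~Meyn.
Zap Q-learning with nonlinear function approximation. In \emph{Advances in
Neural Information Processing Systems}, 2020. Statement numbers refer to
arXiv:1910.05405.

\bibitem{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee.
Stochastic subgradient method converges on tame functions. \emph{Found.
Comput. Math.}, 20:119--154, 2020.

\bibitem{devmey} A.~M. Devraj and S.~P. Meyn. Fastest convergence for
Q-learning. arXiv:1707.03770, 2017.

\bibitem{adam} D.~P. Kingma and J.~Ba. Adam: A method for stochastic
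optimization. In \emph{International Conference on Learning
Representations}, 2015.

\bibitem{mehmey} P.~Mehta and S.~Meyn. Optimistic training and convergence
of Q-learning -- extended version. arXiv:2602.06146, 2026.

\bibitem{morris} W.~D. Morris, Jr. Randomized pivot algorithms for P-matrix
linear complementarity problems. \emph{Math. Program.}, 92:285--296, 2002.

\bibitem{rus} A.~Ruszczy\'nski. Convergence of a stochastic subgradient
method with averaging for nonsmooth nonconvex constrained optimization.
arXiv:1912.07580, 2019.

\bibitem{xiao} N.~Xiao, X.~Hu, X.~Liu, and K.-C. Toh. Adam-family methods
for nonsmooth optimization with convergence guarantees. arXiv:2305.03938,
2023.

\end{thebibliography}

\appendix
\section{Appendices}

\subsection{Proof of Lemma~\ref{t:J}}

An element of $\cJ(\theta)$ has the form
$A=\E[\zeta\vartheta+\cD\,\partial_\theta\zeta]$, where the row vector
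$\vartheta(z)$ is a convex combination of the derivatives
$\partial_\theta\cD^u(\theta,z)$ with $u$ active. Since $\cD'(\theta,z;v)$
is the maximum of $\partial_\theta\cD^u(\theta,z)v$ over active $u$,
\[
-\cD'(\theta,z;-v)\le\vartheta(z)v\le\cD'(\theta,z;v).
\]
Taking $A^\pm=\E[\zeta^\pm\vartheta]$ shows that $A\in\cA(\theta)$. The
same inequalities place $[\zeta\vartheta+\cD\,\partial_\theta\zeta]v$ on
the segment from $-f'(\theta,z;-v)$ to $f'(\theta,z;v)$. Hence
$\|A\|\le L_f$ and $\operatorname{diam}\cJ(\theta)\le2L_f$. Finally, the
vector $v$ in (A2$^+$) is non-zero by (A2), and
$(Av)^\T(Bv)\ge-\frac14\|(A-B)v\|^2$. \qed

\subsection{Proof of Theorem~\ref{t:main}}\label{s:main}

\subsubsection{Generalities}

Fix $\frac12<\kappa_0<\kappa<\rho$. Almost surely, for every $z$,
\begin{equation}\label{e:lln}
\sum_{k=1}^n\bigl(\ind\{\Phi_k=z\}-\varpi(z)\bigr)=O(n^{\kappa_0}).
\end{equation}
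Indeed, Poisson's equation for a finite irreducible chain expresses the sum
as a bounded term plus a martingale with bounded increments. By the
Azuma--Hoeffding inequality, the martingale exceeds $n^{\kappa_0}$ in
modulus with probability at most $2\exp(-cn^{2\kappa_0-1})$ for some $c>0$.
The Borel--Cantelli lemma gives \eqref{e:lln}.

Fix a sample path on which \eqref{e:lln} holds and $\{\theta_n\}$ is
bounded. The rest of the proof is deterministic. The sequences $A_n$,
$\hA_n$, $H_n$ and $G_n$ are bounded. One step changes $\theta_n$ by
$O(\alpha_n)$, and changes $\hA_n$, $H_n$ and $G_n$ by $O(\beta_n)$.

To each $n$ attach the block from $n$ to $n'=n+N$, where
\[
N=\lceil n^\kappa\rceil,\qquad a=N\alpha_n,\qquad b=N\beta_n,\qquad
B_n=\frac1N\sum_{k=n+1}^{n'}A_k .
\]
Then $b\to0$ and $a=\tau_nb=o(b)$. Recall that $v_n=G_n\barf(\theta_n)$. We
deduce the theorem from two propositions, which are proved afterwards.

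\begin{proposition}\label{t:block}
As $n\to\infty$,
\begin{equation}\label{e:chain}
\barf(\theta_{n'})-\barf(\theta_n)=aB_nv_n+o(a).
\end{equation}
\end{proposition}

\begin{proposition}\label{t:limit}
If $(\theta_n,\hA_n,B_n)\to(\theta,A,B)$ along a subsequence, then
$A,B\in\cJ(\theta)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Summing the recursions over a block gives
\[
\hA_{n'}-\hA_n=b[B_n-\hA_n]+o(b),\qquad H_{n'}-H_n=b\Delta_n+o(b).
\]
Here $\Delta_n=B_n^\T\hA_n+\hA_n^\T B_n-2H_n$ in case (a), and
$\Delta_n=\hA_n^\T\hA_n-H_n$ in case (b).

Put $c_n=\barf(\theta_n)$ and $g_n=\hA_n^\T c_n=-[\eps I+H_n]v_n$. Then
\eqref{e:V} reads
\[
V_n=\tfrac12\|c_n\|^2+\tau_n\Psi(g_n,H_n),\qquad
\Psi(g,H)=\tfrac12g^\T[\eps I+H]^{-1}g .
\]
The differential of $\Psi$ at $(g_n,H_n)$ is
$-v_n^\T dg-\frac12v_n^\T(dH)v_n$. Since $c_{n'}-c_n=O(a)=o(b)$, we have
$g_{n'}-g_n=b[B_n-\hA_n]^\T c_n+o(b)$. Also
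$\tau_{n'}-\tau_n=O(\tau_na)=o(a)$. Using \eqref{e:chain} and $\tau_nb=a$,
\begin{equation}\label{e:drift}
\begin{aligned}
V_{n'}-V_n
&=a\bigl[c_n^\T B_nv_n-c_n^\T(B_n-\hA_n)v_n
-\tfrac12v_n^\T\Delta_nv_n\bigr]+o(a)\\
&=-aW_n+o(a),
\end{aligned}
\end{equation}
where
\[
W_n=v_n^\T\bigl[\eps I+H_n+\tfrac12\Delta_n\bigr]v_n=
\begin{cases}
\eps\|v_n\|^2+(\hA_nv_n)^\T(B_nv_n)&\text{in case (a)},\\[2pt]
\eps\|v_n\|^2+\frac12v_n^\T H_nv_n+\frac12\|\hA_nv_n\|^2
&\text{in case (b)}.
\end{cases}
\]

Fix $\eta>0$. We claim that there is $c>0$ such that $W_n\ge2c$ for all
large $n$ with $V_n\ge\eta$. Otherwise there is a subsequence along which
$V_n\ge\eta$, $\lim W_n\le0$, and
$(\theta_n,\hA_n,B_n,H_n)\to(\theta,A,B,H)$. Since $\tau_n\to0$, we have
$\theta\notin\Theta^*$, and Proposition~\ref{t:limit} gives
$A,B\in\cJ(\theta)$. In case (a) this contradicts (A2$^+$). In case (b) it
forces $v_n\to0$, so $A^\T\barf(\theta)=0$. This contradicts (A2), because
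$\cJ(\theta)\subset\cA(\theta)$.

By \eqref{e:drift}, for all large $n$ we have $V_{n'}\le V_n-ca$ if
$V_n\ge\eta$, and $V_{n'}\le2\eta$ if $V_n<\eta$. Iterate the map
$n\mapsto n'$. The values of $a$ have infinite sum, since
$\sum\alpha_k=\infty$. As $V\ge0$, it must fall below $\eta$ at some block
endpoint, and it is then at most $2\eta$ at all later endpoints. Within a
block the parameter moves by $o(1)$, so
$\limsup_n\frac12\|\barf(\theta_n)\|^2\le2\eta$.

Since $\eta$ is arbitrary, $\barf(\theta_n)\to0$. Every limit point of the
bounded sequence $\{\theta_n\}$ is therefore a root, and under (A3) this
gives $\theta_n\to\theta^*$.
\end{proof}

\subsubsection{Proofs of Propositions~\ref{t:block} and~\ref{t:limit}}

\begin{proof}[Proof of Proposition~\ref{t:block}]
Let $I_z=\{0\le k<N:\Phi_{n+k+1}=z\}$. By \eqref{e:lln}, uniformly over
intervals $I\subset\{0,\dots,N-1\}$,
\begin{equation}\label{e:freq}
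|I\cap I_z|=\varpi(z)|I|+o(N).
\end{equation}
Within the block, $\theta$ and $G$ change by $o(1)$, and $\alpha$ changes
by a factor $1+o(1)$. Summing \eqref{e:zap} therefore gives
\begin{equation}\label{e:line}
\theta_{n+k}=\theta_n+a\,\frac kN\,v_n+o(a),
\qquad\text{uniformly in }0\le k\le N.
\end{equation}

Fix $z$, and consider the following lines and their upper envelope:
\[
\ell_u(t)=a^{-1}\cD^u(\theta_n,z)+ts_u,\qquad
s_u=\partial_\theta\cD^u(\theta_n,z)v_n,\qquad
\ell=\max_u\ell_u .
\]
By \eqref{e:line} and Taylor's theorem, there are positive numbers
$h=h_n\to0$ such that
\begin{equation}\label{e:close}
|a^{-1}\cD^u(\theta_{n+k},z)-\ell_u(k/N)|\le h^2,
\qquad u\in\mathsf U,\quad 0\le k\le N .
\end{equation}
For $k\in I_z$, let $u_k$ be the active input used in $A_{n+k+1}$. By
\eqref{e:close}, the line $\ell_{u_k}$ is within $2h^2$ of $\ell$ at $k/N$.

Two lines whose slopes differ by more than $h$ are within $2h^2$ of each
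other only on an interval of length at most $4h$. The right derivative
$\dot\ell(t)$ is the slope of a line attaining the maximum at $t$. Hence
$|s_{u_k}-\dot\ell(k/N)|\le h$ for all $k\in I_z$, with at most
$|\mathsf U|^2(4hN+1)=o(N)$ exceptions. The slopes are uniformly bounded,
and $\dot\ell$ is constant on each of at most $|\mathsf U|$ intervals. So
\eqref{e:freq} yields
\[
\frac1N\sum_{k\in I_z}s_{u_k}
=\varpi(z)\int_0^1\dot\ell(t)\,dt+o(1)
=\varpi(z)[\ell(1)-\ell(0)]+o(1).
\]

Now apply the product rule twice, with $\zeta$, $\partial_\theta\zeta$ and
$\cD$ evaluated at $(\theta_n,z)$. By \eqref{e:line} and \eqref{e:close},
\begin{align*}
A_{n+k+1}v_n&=\zeta\,s_{u_k}+\cD\,(\partial_\theta\zeta)v_n+o(1),
\qquad k\in I_z,\\
a^{-1}[f(\theta_{n'},z)-f(\theta_n,z)]
&=\zeta\,[\ell(1)-\ell(0)]+\cD\,(\partial_\theta\zeta)v_n+o(1).
\end{align*}
It follows that
\[
\frac1N\sum_{k\in I_z}A_{n+k+1}v_n
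=\varpi(z)\,a^{-1}[f(\theta_{n'},z)-f(\theta_n,z)]+o(1).
\]
Summing over $z$ gives \eqref{e:chain}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:limit}]
The matrix $\hA_n$ is a convex combination of $\hA_0,A_1,\dots,A_n$, in
which $A_k$ has weight $\omega_{n,k}=\beta_k\prod_{j=k+1}^n(1-\beta_j)$.
These weights are non-decreasing in $k$, because
$1/\beta_{k+1}-1/\beta_k\le1$. Summation by parts gives, for any real
sequence $\{x_k\}$ and $0\le l<n$,
\begin{equation}\label{e:abel}
\Bigl|\sum_{k=l+1}^n\omega_{n,k}x_k\Bigr|
\le2\beta_n\max_{l<j\le n}\Bigl|\sum_{k=l+1}^jx_k\Bigr| .
\end{equation}

Let $r_n=n^{(1+\rho)/2}$. As averages of the $A_k$, both $\hA_n$ and $B_n$
have two properties:
\begin{itemize}
\item the total weight of the indices with $|k-n|\le r_n$ tends to $1$;
\item the total weight of the indices with $\Phi_k=z$ tends to $\varpi(z)$.
\end{itemize}
For $B_n$ these follow from $\kappa<\rho$ and \eqref{e:freq}. For $\hA_n$,
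the weight omitted in the first property is at most
$\exp(-r_n\beta_n)\to0$. The second then follows from \eqref{e:lln} and
\eqref{e:abel}, since $\beta_nn^{\kappa_0}\to0$.

Because $r_n=o(n)$, along the subsequence we have $\theta_{k-1}\to\theta$
uniformly over $|k-n|\le r_n$. An input that is not active at $(\theta,z)$
is not active at nearby parameters. So each such $A_k$ is within $o(1)$ of
the convex set in \eqref{e:J} indexed by $z=\Phi_k$. Grouping the terms by
$z$ shows that $\hA_n$ and $B_n$ are within $o(1)$ of the closed set
$\cJ(\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:counter}(ii)}\label{s:counter}

We use the model of Section~\ref{s:example} with the original gain.
Multiplying $\zeta$ and $\hA_0$ by $c>0$, and $\eps$ by $c^2$, leaves
$\{\theta_n\}$ unchanged and preserves part (i). It is therefore enough to
treat one value of $\eps$. With $K$ sufficiently large, take
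\[
\eps=e^{-\sqrt K},\qquad \delta=e^{-K/4}.
\]
Write $\tO(x)$ for a quantity bounded by $K^Cx$, where $C$ is an absolute
constant. As $K\to\infty$ we have $\tO(\eps)=o(1)$ and
$\tO(\delta)=o(\eps)$.

Since $\barf(0)=\one$, the mean velocity at $\theta=0$ with Jacobian
estimate $M(m)$ is
\[
\nu_\eps(m)=\Gamma(m)\one,\qquad
\Gamma(m)=-[\eps I+M(m)^\T M(m)]^{-1}M(m)^\T .
\]
For $m\in[0,6]^3$, both $M(m)$ and its inverse are $\tO(1)$. Hence $\nu$
and its derivatives of order at most two in $(\eps,m)$ are $\tO(1)$ on
$[0,1]\times[0,6]^3$. Solving $M(m)\nu_0=-\one$ gives
\begin{equation}\label{e:nu}
\begin{aligned}
\nu_0(1,0,\mu)&=(-1+K\mu,\ K-1-K^2\mu,\ -1),\\
\nu_0(1,\mu,0)&=(-1,\ K-1,\ -1-K(K-1)\mu).
\end{aligned}
\end{equation}

We will show that $\xi_n=\theta_n/\tau_n$ stays bounded. We first describe
its motion on the fast time scale, then construct a contracting affine map,
and finally show that the algorithm follows this map from one sign pattern
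to the next.

\subsubsection{Analysis over the fast time scale}

Take $\hA_0=M(1,0,1)$. Row $i$ of $A_{n+1}$ is
$\zeta_{n,i}(e_i+K\sigma_{n,i-1}e_{i-1})^\T$. Here
$\sigma_{n,i}\in\{0,1\}$ equals $1$ if $\xi_{n,i}>0$ and $0$ if
$\xi_{n,i}<0$. Thus $\hA_n=M(m_n)+\operatorname{diag}(d_n)$, with
$m_0=(1,0,1)$, $d_0=0$, and
\begin{equation}\label{e:m}
\begin{aligned}
m_{n+1,i}&=m_{n,i}+\beta_{n+1}[\zeta_{n,i+1}\sigma_{n,i}-m_{n,i}],\\
d_{n+1}&=d_n+\beta_{n+1}[\zeta_n-\one-d_n].
\end{aligned}
\end{equation}
Let $\xi(t)$ and $m(t)$ interpolate $\xi_n$ and $m_n$ linearly between the
times $\sum_{k=1}^n\beta_k$.

\begin{lemma}\label{t:fast}
Fix $K$. For all sufficiently large $n_0$, the following hold for every
$\theta_0$, every $t_0\ge0$ and every $t\in[0,K^2]$.
\begin{itemize}
\item[\upshape(i)] Each $m_i(\cdot)$ takes values in $[0,6]$ and is
$6$-Lipschitz.
\item[\upshape(ii)] Suppose $\xi_i$ has no zero in $(t_0,t_0+t)$. Put
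$\sigma=1$ if it is positive there, and $\sigma=0$ if it is negative. Then
\[
|m_i(t_0+t)-\sigma-e^{-t}(m_i(t_0)-\sigma)|\le\delta/4 .
\]
\item[\upshape(iii)] If $\|\xi(t_0)\|\le K^3$, then
\[
\Bigl\|\xi(t_0+t)-\xi(t_0)-\int_{t_0}^{t_0+t}\nu_\eps(m(s))\,ds\Bigr\|
\le\delta/4 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
In this proof only, constants may depend on $K$. They do not depend on
$n_0$, $\theta_0$ or $t_0$. Note that $\beta_0$ and $\tau_0$ tend to $0$ as
$n_0\to\infty$.

Part (i) is immediate from \eqref{e:m}.

Any six consecutive terms of $\zeta_n-\one$ sum to zero, so \eqref{e:abel}
gives $d_n=O(\beta_n)$. For the same reason, if $\sigma_{k,i}=\sigma$ for
$l\le k<n$, then
\[
m_{n,i}-\sigma=(m_{l,i}-\sigma)\prod_{k=l+1}^n(1-\beta_k)+O(\beta_0).
\]
The product differs from $\exp(-\sum\beta_k)$ by at most $\sum\beta_k^2$,
which is $O(\beta_0)$ on a time interval of length at most $K^2$. The
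incomplete steps at the two ends contribute $O(\beta_0)$. This proves (ii).

For (iii), use $\tau_n/\tau_{n+1}=1+O(\beta_{n+1}\tau_n)$ and
$f(\theta_n,\Phi_{n+1})=\zeta_n+O(\tau_n\|\xi_n\|)$, together with
$G_{n+1}=\Gamma(m_n)+O(\beta_n)$. Then \eqref{e:zap} becomes
\[
\xi_{n+1}-\xi_n
=\beta_{n+1}\bigl[\Gamma(m_n)\zeta_n+O(\beta_n+\tau_n\|\xi_n\|)\bigr].
\]
Gronwall's inequality gives $\xi_n=O(1)$ on the time interval in question.
Over six consecutive steps, $\zeta_n$ has mean $\one$, $m_n$ changes by
$O(\beta_n)$, and $\beta_n$ changes by $O(\beta_n^2)$. Summing in groups of
six shows that the error in (iii) is $O(\beta_0+\tau_0)$.
\end{proof}

\subsubsection{An affine return map}

Define
\begin{align*}
p&=\nu_\eps(1,0,0),&
j_p&=\int_0^\infty[\nu_\eps(1,0,e^{-t})-p]\,dt,\\
q&=\nu_\eps(1,1,0),&
j_q&=\int_0^\infty[\nu_\eps(1,1-e^{-t},0)-q]\,dt .
\end{align*}
By \eqref{e:nu} and the bounds on the derivatives of $\nu$, the following
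hold up to errors $\tO(\eps)$:
\begin{equation}\label{e:pq}
\begin{aligned}
p&=(-1,K-1,-1),& j_p&=(K,-K^2,0),\\
q&=(-1,K-1,-1-K(K-1)),& j_q&=(0,0,K(K-1)).
\end{aligned}
\end{equation}
Introduce two projections and a cyclic shift,
\[
\Pi_pw=w-\frac{w_2}{p_2}\,p,\qquad
\Pi_qw=w-\frac{w_1}{q_1}\,q,\qquad
Sw=(w_2,w_3,w_1).
\]
The affine map
\[
R(w)=S\,\Pi_q\bigl(\Pi_p(w+j_p)+j_q\bigr)
\]
sends the plane $\{w_3=0\}$ to itself. On this plane we use the coordinates
$y(w)=(w_1,\,w_2+Kw_1)$, and we put
\[
s_1=\frac{K^2-w_2}{K-1},\qquad s_2=w_1+K-s_1 .
\]

\begin{lemma}\label{t:return}
For large $K$, the map $R$ has a fixed point $w^\circ$. There is a norm
$\|\cdot\|_*$ on $\R^2$, within a factor $2$ of the Euclidean norm, such
that
\[
\|y(R(w)-w^\circ)\|_*\le(1-\eps)\|y(w-w^\circ)\|_* .
\]
If $\|y(w-w^\circ)\|_*\le1$, then
\begin{equation}\label{e:sizes}
\begin{aligned}
w_1&=\tfrac13K^2-K+O(1),& w_2&=-\tfrac13K^3+O(K^2),\\
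s_1&=\tfrac13(K^2-K)+O(1),& s_2&=\tfrac13K+O(1).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
With the values \eqref{e:pq} one finds $\Pi_p(w+j_p)=(s_2,0,-s_1)$ and
\[
R(w)=\bigl((K-1)s_2,\ K(K-1)(1-s_2)-s_1-s_2,\ 0\bigr).
\]
Note that $(K-1)s_2=y_2-y_1-K$. In the coordinates $y$, the coefficients of
$R$ are therefore within $\tO(\eps)$ of those of
\[
y\mapsto\begin{pmatrix}-1&1\\-1&0\end{pmatrix}y
+\begin{pmatrix}-K\\K^2-2K\end{pmatrix}.
\]
This matrix does not have eigenvalue $1$. So $R$ has a fixed point, with
\[
y(w^\circ)=\bigl(\tfrac13K^2-K,\ \tfrac23K^2-K\bigr)+\tO(\eps).
\]
The estimates \eqref{e:sizes} follow whenever $y(w-w^\circ)=O(1)$.

Let $L$ be the exact linear part of $R$ in the coordinates $y$, and define
$\|y\|_*^2=\det[Ly,\,y]$. The coefficients of this quadratic form are
within $\tO(\eps)$ of those of $y_1^2-y_1y_2+y_2^2$, so it defines a norm
of the required kind. By construction, $\|Ly\|_*^2=(\det L)\|y\|_*^2$. It
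remains to show that $\det L\le1-2\eps$.

As a map from $\{w_3=0\}$ to $\{w_2=0\}$, the projection $\Pi_p$ has
determinant $-p_3/p_2$. As a map from $\{w_2=0\}$ to $\{w_3=0\}$, $S\Pi_q$
has determinant $-q_2/q_1$. Hence $\det L=p_3q_2/(p_2q_1)$. With
$\lambda=1+\eps$, the exact equations for $p$ and $q$ are
\[
\begin{pmatrix}\lambda+K^2&K&0\\K&\lambda&0\\0&0&\lambda\end{pmatrix}p
=-\begin{pmatrix}1+K\\1\\1\end{pmatrix},\qquad
\begin{pmatrix}\lambda+K^2&K&0\\K&\lambda+K^2&K\\0&K&\lambda\end{pmatrix}q
=-\begin{pmatrix}1+K\\1+K\\1\end{pmatrix}.
\]
Put $\Lambda=\lambda^2+\eps\lambda K+\eps K^3$. Cramer's rule gives
\[
p_2=\frac{K-\lambda}{\lambda^2+\eps K^2},\qquad
p_3=-\frac1\lambda,\qquad
\frac{q_2}{q_1}=\frac{\Lambda-K\lambda}{\Lambda},
\]
and so
\[
\det L=\frac{\lambda^2+\eps K^2}{\Lambda}\cdot
\frac{K\lambda-\Lambda}{K\lambda-\lambda^2}.
\]
For large $K$ the second factor lies in $(0,1)$. The first equals
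$1-\eps(K^3-K^2+\lambda K)/\Lambda$, which is at most $1-2\eps$ because
$\Lambda\to1$.
\end{proof}

\subsubsection{The estimates are trapped}

Call a pair $(w,m)$ \emph{good} if
\[
w_3=0,\qquad \|y(w-w^\circ)\|_*\le1,\qquad \|m-(1,0,1)\|_\infty\le\delta .
\]

\begin{proposition}\label{t:trap}
Let $K$ be large. Let $(\xi,m)$ be any continuous path with properties
{\upshape(i)--(iii)} of Lemma~\ref{t:fast}, and suppose that it is good at
time $t_0$. Then there is $T\in[K,2K^2]$ such that $(S\xi,Sm)$ is good at
time $t_0+T$, and $\xi=\tO(1)$ on $[t_0,t_0+T]$.
\end{proposition}

\begin{proof}
Take $t_0=0$ and put $w=\xi(0)$. By \eqref{e:sizes}, $w_1>0>w_2$ and
$\|w\|\le K^3$. Below, (i)--(iii) refer to Lemma~\ref{t:fast}.

\smallskip
\emph{First phase.} Let $T_1$ be the first time at which $\xi_1$ or $\xi_2$
vanishes, or $K^2$ if that is smaller. On $[0,T_1]$, (ii) gives
$(m_1,m_2)=(1,0)+O(\delta)$. By \eqref{e:nu}, the third component of
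$\nu_\eps(m)$ is then at most $-\frac12$, whatever the value of $m_3$. So
(iii) gives $\xi_3(t)\le-t/2+\delta/4$, which is negative for $t\ge\delta$.
Apply (i) up to time $\delta$ and (ii) afterwards to obtain
$m_3(t)=e^{-t}+O(\delta)$. Thus, on $[0,T_1]$,
\begin{equation}\label{e:phase1}
\xi(t)=w+\int_0^t\nu_\eps(1,0,e^{-s})\,ds+\tO(\delta).
\end{equation}
Substituting \eqref{e:nu} gives the cruder formula
\[
\xi(t)=\bigl(s_1+s_2-t-Ke^{-t},\ \ (K-1)(t-s_1)+K^2e^{-t},\ \ -t\bigr)
+\tO(\eps).
\]
We examine its main term using \eqref{e:sizes}. The first component is
concave and is at least $K/4$ at both ends of $[0,s_1+1]$. The second is
convex, is at most $-K/2$ at both ends of $[0,s_1-1]$, and is at least
$K-1$ at $s_1+1$. Therefore $|T_1-s_1|<1$ and $\xi_2(T_1)=0$. Moreover,
\[
\xi_1(T_1)=\tfrac13K+O(1),\qquad \xi_3(T_1)=-T_1+o(1),\qquad
m(T_1)=(1,0,0)+O(\delta).
\]
Since $e^{-T_1}\le\delta$, \eqref{e:phase1} gives
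$\xi(T_1)=w+j_p+T_1p+\tO(\delta)$. The projection $\Pi_p$ fixes $\xi(T_1)$
and annihilates $p$, so
\begin{equation}\label{e:hit1}
\xi(T_1)=\Pi_p(w+j_p)+\tO(\delta).
\end{equation}

\smallskip
\emph{Second phase.} Let $T_2$ be the further time until $\xi_1$ or $\xi_3$
vanishes, or $K^2$ if that is smaller. During this phase (ii) gives
$(m_1,m_3)=(1,0)+O(\delta)$. By \eqref{e:nu},
\[
\nu_\eps(m)=(-1,\ K-1,\ -1-K(K-1)m_2)+\tO(\eps),\qquad m_2\ge0 .
\]
Since $\|\xi(T_1)\|\le K^3$, we may apply (iii) from time $T_1$. It shows
that $\xi_3$ stays negative, that $\xi_2$ is positive from time
$T_1+\delta$ on, and that the phase ends with $\xi_1=0$ after time
$T_2=\frac13K+O(1)$. As before, (i) and (ii) give
$m_2(T_1+t)=1-e^{-t}+O(\delta)$.

Put $T=T_1+T_2$. Since $e^{-T_2}=o(\delta)$, (iii) yields
$\xi(T)=\xi(T_1)+j_q+T_2q+\tO(\delta)$. Apply $S\Pi_q$ and use
\eqref{e:hit1} to obtain
\[
S\xi(T)=R(w)+\tO(\delta).
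\]
The third component of $S\xi(T)$ is exactly zero, and by
Lemma~\ref{t:return},
\[
\|y(S\xi(T)-w^\circ)\|_*\le1-\eps+\tO(\delta)\le1 .
\]
Finally, (ii) on the interval $(T_1+\delta,T)$ gives
\[
\|m(T)-(1,1,0)\|_\infty\le6e^{\delta-T_2}+\delta/4\le\delta ,
\]
and $S(1,1,0)=(1,0,1)$. So $(S\xi(T),Sm(T))$ is good. The bound
$\xi=\tO(1)$ holds in each phase by (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:counter}(ii)]
Fix $K$ large enough for Lemma~\ref{t:return} and
Proposition~\ref{t:trap}, and then any $n_0$ large enough for
Lemma~\ref{t:fast}. Start from $\theta_0=\tau_0w^\circ$ and
$\hA_0=M(1,0,1)$, so that $(\xi(0),m(0))$ is good.

We have $\nu_\eps(Sm)=S\nu_\eps(m)$, so the path $(S\xi,Sm)$ also has
properties (i)--(iii). Proposition~\ref{t:trap} can therefore be applied
indefinitely. Each application covers a time of at least $K$, with the same
bound on $\xi$. Hence $\sup_n\|\xi_n\|<\infty$, and
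\[
\theta_n=\tau_n\xi_n\to0\neq\theta^*,\qquad
\barf(\theta_n)\to\one\neq0 . \qedhere
\]
\end{proof}

\end{document}
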